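# EXPONENTIAL STALLING OF THE DUAL ALGORITHM FOR A NEAREST PAIR OF POINTS IN TWO POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual algorithm of Fujishige and Zhan for a nearest pair of points in two polytopes must turn its corral into a pair corral before it rotates its hyperplanes again or stops. We show that this repair alone can take exponentially many cycles, while no input point enters or leaves the support. For two simplices with $4k+1$ vertices each, the algorithm meets no ties in its choice of points and makes $4k$ rotations followed by $3^k-1$ repair cycles. If ties are resolved adversely, the repair is exponential even when one polytope is a tetrahedron. If one polytope is given by two points, each repair takes at most quadratically many cycles.

## 1. Introduction

The minimum-norm point of a polytope can be found by the primal algorithm of Wolfe [8] or the dual algorithm of Fujishige and Zhan [3]. In [4] the dual algorithm was extended to two polytopes, given by point sets $Q$ and $R$. Like the method of Gilbert, Johnson and Keerthi [5], the extension keeps a corral of differences $q_i-r_j$. It needs one new step, Step 1 (c), which repairs the corral while the hyperplanes stand still. Finite termination is proved in [4], and the experiments there show few major cycles and a quickly closing duality gap.

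Exponential lower bounds for Wolfe's algorithm are due to De Loera, Haddock and Rademacher [1] for the minimum-norm insertion rule, and to Disser and Mosis [2] for the original rule. The latter bound carries over to [4] if $R$ is a single point and the initial hyperplane contains $Q$. In these examples the work consists in finding the right input points, which enter and leave exponentially often, and Step 1 (c) is never executed. To our knowledge the cost of that step has not been analyzed.

In this paper we show that with two polytopes the work can be exponential *after the right points and the optimal hyperplanes have been found*. Call a maximal sequence of consecutive executions of Step 1 (c) a *stall*, and put $l=|Q|$ and $m=|R|$. We prove the following.

1. For $l=m=4k+1$ there are two simplices in $\mathbf R^{8k+1}$ and initial hyperplanes for which the algorithm has only one run. It consists of $4k$ rotations and a stall of length $3^k-1$. Until the last cycle, the current pair can be farther apart than the nearest pair by any prescribed factor (Theorem 3.3).
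2. There are a simplex with $l$ vertices and a tetrahedron in $\mathbf R^{l+3}$ on which, for suitable initial hyperplanes and a suitable resolution of ties, $l+2$ rotations are followed by a stall of length $\Omega(2^{l/6})$ (Theorem 4.4).
3. Over all dimensions, inputs and resolutions of ties, the longest stall has length $2^{\Theta(l)}$ for each fixed $m\ge4$, and at most $l(l-1)/2$ for $m=2$ (Corollary 4.5 and Proposition 2.2).

In both families all input points stay in the support throughout the stall. The nearest points lie in the relative interiors, so one linear system would give the answer. The exponential cost is caused entirely by the representation through differences.

Section 2 states the algorithm and proves the upper bounds. Sections 3 and 4 give the two constructions.

## 2. Preliminaries

Let $Q=\{q_i\mid i\in I\}$ and $R=\{r_j\mid j\in J\}$ be finite sets in $\mathbf R^n$. Let $E$ be the affine space of all weights $p=(v,w)\in\mathbf R^I\times\mathbf R^J$ with $\sum v_i=\sum w_j=1$, and define

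$$Z(p)=\sum_{i\in I}v_iq_i-\sum_{j\in J}w_jr_j,\qquad f(p)=\|Z(p)\|^2. \tag{2.1}$$

The problem is to minimize $f$ over the nonnegative points of $E$.

For $K\subseteq I\times J$ let $I_K$ and $J_K$ be the projections of $K$, which together form its *support*. Put $Co(K)=\{q_i-r_j\mid(i,j)\in K\}$. We call $K$ a *corral* if these differences are affinely independent and the minimum-norm point of their affine hull has only positive coefficients. The same coefficients, applied to the $q_i$ and to the $r_j$, give points $x_0$ and $y_0$ of the two polytopes. With $z=x_0-y_0$, we call $q_i$ *violating* if $z^\top q_i<z^\top x_0$, and $r_j$ *violating* if $z^\top r_j>z^\top y_0$. A corral with no violating point in its support is a *pair corral*.

**The Dual Algorithm** ([4])

**Input:** $Q$, $R$, a vector $c\neq0$ and $(i_0,j_0)$ with $c^\top q_{i_0}=\min_ic^\top q_i\ge\max_jc^\top r_j=c^\top r_{j_0}$.

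**Step 0:** Start with $K=\{(i_0,j_0)\}$.

**Step 1:** (a) If no point is violating, stop.

(b) If $K$ is a pair corral, replace $c$ by $c+\tau z$. Here $\tau\ge0$ is the largest value for which $x_0$ still minimizes, and $y_0$ still maximizes, the inner product with this vector over its polytope. Among the points on the two new supporting hyperplanes choose $q_i$ minimizing $z^\top q_i$ and $r_j$ maximizing $z^\top r_j$.

(c) If $K$ is not a pair corral, keep $c$ and make the same choice among $i\in I_K$ and $j\in J_K$.

In cases (b) and (c), add $(i,j)$ to $K$ with coefficient zero.

**Step 2:** Compute the coefficients of the minimum-norm point of the affine hull of $Co(K)$. If all are positive, accept them and go to Step 1.

**Step 3:** Move the current coefficients toward those of Step 2 as far as they remain nonnegative. Delete the pairs whose coefficient is then zero, and go to Step 2.

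We have omitted the normalization of $c$, which has no effect. As in [8], the point reached in Step 3 becomes the current one. An execution of Step 1 (b) or (c), with the subsequent Steps 2 and 3, is a *cycle*. By [4, Lemmas 3.1 and 3.2 and their proofs], $Co(K)$ is always affinely independent and every cycle strictly decreases $\|z\|$. No rule for ties is prescribed in [4].

We regard $K$ as a bipartite graph on its support. It is a forest, since a circuit would give an affine dependence. We call the coefficient of an edge its *flow*. The weight of a vertex is the sum of the flows on its edges.

Let $E(K)$ be the set of weights in $E$ obtained from flows of arbitrary sign on the forest $K$. These are the weights that vanish outside the support and satisfy $v(I')=w(J')$ for every component $(I',J')$, where $v(I')=\sum_{i\in I'}v_i$ and similarly for $w$. For $p\in E(K)$ the flow on $(i,j)$ is

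$$v(I')-w(J'), \tag{2.2}$$

where now $(I',J')$ is the component containing $i$ after removal of that edge. Step 2 minimizes $f$ over $E(K)$. If $Z$ is injective on $E$, then both polytopes are simplices and $Co(K)$ is affinely independent for every forest $K$.

**Lemma 2.1:** *A connected corral is a pair corral. Let $K$ be a corral with two components $(I_1,J_1)$ and $(I_2,J_2)$, and put $\varphi(p)=v(I_1)-w(J_1)$. Suppose that some $p^*\in E$, vanishing outside the support of $K$, has $f(p^*)<\|z\|^2$ and $\varphi(p^*)>0$. Then $K$ is not a pair corral, and the pairs that Step 1 (c) may choose are exactly those of $I_1\times J_2$.*

(Proof) Every $(i,j)\in K$ satisfies $z^\top(q_i-r_j)=\|z\|^2$. Hence on the $h$th component $z^\top q_i$ is a constant $\alpha_h$, and $z^\top r_j=\alpha_h-\|z\|^2$. This proves the first assertion. With two components we have

$$\|z\|^2>z^\top Z(p^*)=\|z\|^2+(\alpha_1-\alpha_2)\varphi(p^*),$$

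so $\alpha_1<\alpha_2$. The minimum in Step 1 (c) is therefore attained exactly on $I_1$, and the maximum exactly on $J_2$. Since $x_0$ has positive weight on $I_2$, the points of $I_1$ are violating. □

Note that these ties come from the corral itself, so a perturbation of the data does not remove them.

**Proposition 2.2:** *Every run has at most $(m+1)^l(lm+1)^{m-1}$ cycles. If $m=2$, every stall has length at most $l(l-1)/2$.*

(Proof) A forest consists of at most one edge for each $i\in I$ and at most $m-1$ further edges. No corral is repeated, and the first bound follows.

Let $m=2$. At an execution of Step 1 (c), $K$ consists of two stars $(I_1,\{1\})$ and $(I_2,\{2\})$, numbered so that $\alpha_1<\alpha_2$. The step adds $(i,2)$ for some $i\in I_1$ and produces a tree $T$. Let $p^*$ be the unique minimizer of $f$ on $E(T)$.

Suppose that the next corral $K'$ has the same support and is again not a pair corral. Then $K'$ arises from $T$ by deleting $(i,1)$ or $(i,2)$. It is $(i,1)$, because $K'\ne K$. The flow of $p^*$ on this edge is thus nonpositive, that is,

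$$v^*(I_1\setminus\{i\})-w_1^*\ge0.$$

Equality would put $p^*$ in $E(K')$. Then $K'$ would be a pair corral, since $p^*$ minimizes $f$ over all weights on this support. So the inequality is strict, and by Lemma 2.1 the set $I_1\setminus\{i\}$ takes the role of $I_1$ in the next cycle.

Hence at most $|I_K|-1$ consecutive executions have the same support. The support can only shrink during a stall, and $J_K$ must remain $\{1,2\}$. Summing over $|I_K|\le l$ gives the bound. □

## 3. An Exponential Stall without Ties

We make the corrals count in base three. Forcing an algorithm to solve a smaller instance repeatedly is the idea of Klee and Minty [6], also used in [1]. A tripling by sign reversal appears in the Lasso paths of Mairal and Yu [7]. Here the reversal acts on small flows between points that all keep positive weight.

Fix $k\ge1$ and a rational $\varepsilon$ with $0<\varepsilon\le1$. Put $N=4k+1$ and $I=J=\{1,\dots,N\}$. There are $2k$ *switches* $a=1,\dots,2k$. Switch $a$ uses the indices $2a-1$ and $2a$, has *level* $h(a)=\lceil a/2\rceil$, and has scale $\mu_a=\varepsilon^2128^{a-2k}$. Define linear functions of $(v,w)\in\mathbf R^{2N}$ by

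$$s_i=\frac{v_i+w_i}2,\qquad u_i=v_i-w_i,\qquad \xi_a=\frac{u_{2a-1}-u_{2a}}{2\mu_a},\qquad \eta_a=u_{2a-1}+u_{2a}, \tag{3.1}$$

$$\sigma_k=s_N,\qquad \sigma_{h-1}=\sigma_h-2\xi_{2h-1}+2\xi_{2h}\quad(h=k,\dots,1). \tag{3.2}$$

Let $Z$ be the linear map into $\mathbf R^{8k+1}$ given by

$$Z=\Big(s_1,\dots,s_{N-1},\ \varepsilon s_N;\ \ \eta_1,\dots,\eta_{2k};\ \ \big(5^{h(a)}(\sigma_{h(a)}-\xi_a)\big)_{a=1}^{2k}\Big). \tag{3.3}$$

With $e_i$ the $i$th unit vector, put $q_i=Z(e_i,0)$ and $r_i=-Z(0,e_i)$, so that (2.1) holds.

The functions $(s,\xi,\eta)$, subject to $\sum s_i=1$, are coordinates on $E$. From $Z$ we read off $s$ and $\eta$, and then $\xi$ from level $k$ downward. Hence $Z$ is injective on $E$.

For a set $F$ of switches, let $p_F$ minimize $f$ on

$$E_F=\{p\in E\mid \eta=0,\ \ \xi_a=0\ (a\notin F)\}.$$

**Lemma 3.1:** *At $p_F$ the following hold.*

(1) *There is a number $\gamma$ such that*

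$$s_i=(\varepsilon^2+\gamma)s_N>0\quad(i<N),\qquad f=\Big(4k+\frac1{\varepsilon^2+\gamma}\Big)^{-1}.$$

*We have $\gamma=0$ if $F$ contains all switches, and $\gamma>1$ otherwise.*

(2) *$\sigma_{h-1}=\kappa_h\sigma_h$ with $3/5\le|\kappa_h|\le3$. Moreover, $\kappa_h<0$ if and only if $F\cap\{2h-1,2h\}=\{2h-1\}$.*

(3) *For each switch $a$ there is $\theta_a\in[1/2,3/2]$ with*

$$\frac{\partial f}{\partial\xi_a}=2\cdot25^{h(a)}(\xi_a-\theta_a\sigma_{h(a)}).$$

*In particular, $\xi_a=\theta_a\sigma_{h(a)}$ for $a\in F$.*

(Proof) For a given value of $\sigma_h$, minimize $\sum_{a\le2h}25^{h(a)}(\sigma_{h(a)}-\xi_a)^2$ over the variables $\xi_a$ with $a\in F$ and $a\le 2h$, the others being zero. By homogeneity the minimum is $\gamma_h\sigma_h^2$ for some $\gamma_h\ge0$, and $\gamma_0=0$. Setting both variables of level $h$ to zero gives $\gamma_h\le2\cdot25^h+\gamma_{h-1}$. Therefore

$$\rho_h:=\gamma_{h-1}/25^h\le1/12.$$

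At $p_F$ the lower levels are optimal for the value of $\sigma_{h-1}$. So the derivatives of $f$ in the variables of level $h$ are those of

$$25^h\big((\sigma_h-\xi_{2h-1})^2+(\sigma_h-\xi_{2h})^2+\rho_h\sigma_{h-1}^2\big). \tag{3.4}$$

They are

$$2\cdot25^h(\xi_{2h-1}-\sigma_h-2\rho_h\sigma_{h-1})\quad\text{and}\quad2\cdot25^h(\xi_{2h}-\sigma_h+2\rho_h\sigma_{h-1}),$$

and they vanish for the switches in $F$. Substitution in (3.2) gives:

| $F\cap\{2h-1,2h\}$ | $\emptyset$ | $\{2h-1\}$ | $\{2h\}$ | $\{2h-1,2h\}$ |
|---|---|---|---|---|
| $\kappa_h$ | $1$ | $-1/(1+4\rho_h)$ | $3/(1+4\rho_h)$ | $1/(1+8\rho_h)$ |

This proves (2). It also proves (3), with $\theta_a=1\pm2\rho_h\kappa_h$.

It remains to minimize $\sum_{i<N}s_i^2+(\varepsilon^2+\gamma_k)s_N^2$ subject to $\sum s_i=1$. This gives the formulas of (1) with $\gamma=\gamma_k$. If both switches of level $h$ are in $F$, then (3.4) gives $\gamma_h=\gamma_{h-1}/(1+8\rho_h)$. Thus $\gamma=0$ when $F$ contains all switches.

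Otherwise let $g$ be the highest level with a switch outside $F$. Then $\gamma_g\ge25^g$, and $1/\gamma_h=1/\gamma_{h-1}+8/25^h$ for $h>g$. Hence $1/\gamma\le1/25+8/24<1$. □

Each switch $a$ has a *positive edge* $(2a-1,2a)$ and a *negative edge* $(2a,2a-1)$. Call $K$ *regular*, with switch set $F$, if it consists of all the edges $(i,i)$ and one edge of each switch in $F$. Then $K$ is a forest and $E(K)=E_F$.

The flow on the edge of switch $a$ is $\pm\mu_a\xi_a$, according to the sign of the edge. By Lemma 3.1, its absolute value at $p_F$ is at most

$$\tfrac32\,\mu_a3^{k-h(a)}s_N\le\tfrac32\,\varepsilon^2s_N.$$

The flow on $(i,i)$ is $s_i$, less half of this flow if $i$ belongs to a switch in $F$. Since $s_i\ge\varepsilon^2s_N$, we obtain the following fact.

(∗) *At $p_F$ every edge $(i,i)$ has positive flow. A switch edge of level $h$ has positive flow if its sign is that of $\sigma_h$, and negative flow otherwise.*

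**Lemma 3.2:** *Let $K$ be a regular corral, and suppose that $a$ is the smallest switch outside $F$. Then Step 1 (c) is executed, and its only possible choice is the edge of $a$ whose sign is that of $\sigma_{h(a)}$.*

(Proof) Regard $f$ as a function of $(s,u)$. At $p_F$ all the derivatives $\partial f/\partial s_i$ have a common value $2\beta$. Hence

$$2z^\top q_i=\frac{\partial f}{\partial v_i}=\beta+\frac{\partial f}{\partial u_i},\qquad 2z^\top r_i=-\frac{\partial f}{\partial w_i}=-\beta+\frac{\partial f}{\partial u_i}. \tag{3.5}$$

Put $G_b=25^{h(b)}\theta_b\sigma_{h(b)}/\mu_b$ for $b\notin F$, and $G_b=0$ for $b\in F$. By Lemma 3.1 (3) and $\eta=0$,

$$\frac{\partial f}{\partial u_{2b-1}}=-G_b,\qquad\frac{\partial f}{\partial u_{2b}}=G_b,\qquad\frac{\partial f}{\partial u_N}=0. \tag{3.6}$$

We have $G_a\ne0$. For $b>a$ outside $F$, Lemma 3.1 gives

$$\Big|\frac{G_b}{G_a}\Big|\le\frac{3\,(125/3)^{h(b)-h(a)}}{128^{b-a}}\le\Big(\frac{125}{128}\Big)^{b-a}<1.$$

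So the minimum of $z^\top q_i$ and the maximum of $z^\top r_j$ are attained only at the two ends of the stated edge. Since $z^\top q_i$ is not constant on $I_K$, $K$ is not a pair corral. □

**Theorem 3.3:** *Start the dual algorithm on these two simplices with $c=(1,2,\dots,4k,\,N/\varepsilon,\,0,\dots,0)^\top$.*

(1) *Every choice of points is unique. The run consists of $4k$ executions of Step 1 (b), each with $\tau>0$, followed by a stall of length $3^k-1$.*

(2) *Throughout the stall the hyperplanes are optimal and the support contains all points. The nearest points lie in the relative interiors of the simplices.*

(3) *The distance between the simplices is less than $\varepsilon$, but $\|x_0-y_0\|>(4k+1)^{-1/2}$ at the beginning of every cycle.*

*The size of the data is polynomial in $k$ and the size of $\varepsilon$.*

(Proof) Initially $c^\top q_i=-c^\top r_i=i/2$, so $(i_0,j_0)=(1,1)$. Suppose that, for some $t\le4k$,

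$$K=\{(i,i)\mid i\le t\},\qquad c^\top q_i=-c^\top r_i=\tfrac12\max(i,t)\quad(i\in I). \tag{3.7}$$

On $E(K)$ we have $u=0$ and $s_N=0$, so $z=(e_1+\dots+e_t)/t$. Thus $z^\top q_i=-z^\top r_i$ equals $1/(2t)$ for $i\le t$ and $0$ for $i>t$. Hence $K$ is a pair corral and is not optimal.

Step 1 (b) takes $\tau=t$, reaches exactly $q_{t+1}$ and $r_{t+1}$, and must choose them. Step 2 accepts the new set at once; for $t=4k$ this follows from (∗). So (3.7) holds for $t+1$. After $4k$ rotations, $K$ is the regular corral with $F=\emptyset$.

For $d=(d_k,\dots,d_1)\in\{0,1,2\}^k$, let $K(d)$ be the regular set that uses the first $d_h$ switches of each level $h$, with the sign

$$(-1)^{|\{g>h\,\mid\, d_g=1\}|}.$$

By Lemma 3.1 (2) this is the sign of $\sigma_h$, so $K(d)$ is a corral by (∗). We claim that each cycle increases the ternary number $d$ by one.

Let $h$ be the lowest level with $d_h<2$. All switch edges below level $h$ have the present sign of $\sigma_{h-1}$. By Lemma 3.2, Step 1 (c) adds the next edge of level $h$, with the sign of $\sigma_h$.

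Consider any set obtained from the enlarged one by deleting some switch edges below level $h$. At its minimizer, the signs of $\sigma_h,\dots,\sigma_k$ are as before and the sign of $\sigma_{h-1}$ is reversed, by Lemma 3.1 (2). This has two consequences.

First, all edges $(i,i)$ and all switch edges of level at least $h$ have positive flow at this minimizer. Step 3 therefore deletes none of them. This includes the new edge, because the first step has positive length.

Second, suppose that a lower switch edge remains, and let $g<h$ be the highest level of such an edge. The levels strictly between $g$ and $h$ are empty, so $\sigma_g$ has the reversed sign. By (∗) the edge has negative flow, and Step 2 does not accept the set.

So Step 3 is repeated until exactly the switch edges below level $h$ have been deleted. This proves the claim.

After $3^k-1$ cycles we have $d=(2,\dots,2)$. All the derivatives in (3.6) vanish, and the algorithm stops. The final weights are positive, and the final $z$ is normal to the hyperplane $Z(E)$. So is $c$, by (3.7) with $t=N$. This proves (1) and (2). Assertion (3) follows from Lemma 3.1 (1) and from $\|z\|^2=1/t$ during the rotations. □

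The same corrals are visited by Wolfe's algorithm on $\{q_i-r_j\}$, if it starts at $q_1-r_1$ and resolves the ties of its first $4k$ cycles by the smallest subscripts. They are also visited if each cycle minimizes exactly over the enlarged simplex, as in [5]. Indeed, by (3.5) and (3.6), every deleted pair satisfies $z^\top(q_i-r_j)>\|z\|^2$ at the new corral.

## 4. A Simplex and a Tetrahedron

The construction of Section 3 uses corrals with many components, and a corral has at most $m$ components. We now show that $m=4$ and two components suffice if ties are resolved adversely.

The combinatorial part is a long sequence of bases of a parametric transportation problem with four destinations. Long sequences for parametric flows go back to Zadeh [9], whose networks grow on both sides. We then confine the algorithm to a neighborhood of the parameter line by a large penalty, a device used by Disser and Mosis [2] to simulate the simplex method.

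Call the elements of $J=\{A,B,C,D\}$ *sites* and those of $I$ *items*. Each item has a positive integer mass. A *move* transfers an item gradually, over a time interval, from one site to another. The item is entirely at the first site when the move begins and entirely at the second when it ends. Moves take place in three *lanes*, each carrying one move at a time. The routes and rates follow one of four *modes*:

| mode | lane 1 | lane 2 | lane 3 |
|---|---|---|---|
| 0 | $B\to C$, rate 1 | $B\to D$, rate 1 | $A\to D$, rate 1 |
| 1 | $D\to C$, rate 1 | $B\to D$, rate 2 | $A\to D$, rate 1 |
| 2 | $B\to C$, rate 2 | $C\to A$, rate 1 | $A\to D$, rate 2 |
| 3 | $B\to C$, rate 1 | $B\to D$, rate 2 | $A\to B$, rate 1 |

In every mode the routes form a spanning tree on the sites, and the amounts at $A,B,C,D$ change at the rates

$$(-1,\,-2,\,1,\,2). \tag{4.1}$$

The route of a lane in mode 0 is its *normal route*. In mode $\nu\geq1$ only lane $\nu$ has a different route.

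**Lemma 4.1:** *For each $k\ge0$ there are an integer $T_k$ and a schedule $S_k$ of at least $9\cdot2^k-6$ moves of $6k+3$ items, of total mass at most $12\cdot23^k$, with the following properties.*

(1) *Lane $\nu$ is occupied without interruption from time $1-\nu$ to time $T_k+1-\nu$. Its first and last moves use the normal route. While some lane is unoccupied, the others have rate 1.*

(2) *Moves begin and end at integer times, no two begin at the same time, and no item is in two lanes at once. The first moves end no earlier than time $2$, and the last moves begin no later than time $T_k-4$.*

(3) *Each item is assigned to a lane. It begins the schedule at the origin of that lane's normal route and ends it at the destination.*

(Proof) For $k=0$ take $T_0=4$ and move one item of mass 4 in each lane.

For $k\ge1$, first run $S_{k-1}$ and call its items old. As each lane becomes free, start a new item on its normal route. At time $T_{k-1}$ all old items are at $C$ or $D$. Return them to their origins in three nonempty batches:

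- batch 1 takes the old items at $D$ to $C$;
- batch 2 takes all old items from $C$ to $A$;
- batch 3 takes the old items assigned to lanes 1 and 2 from $A$ to $B$.

Batch $\nu$ is moved in lane $\nu$ and mode $\nu$, one item after another. Batch 1 begins at time $T_{k-1}+1$, and each further batch begins one time unit after the preceding one ends. The move of the new item in lane $\nu$ ends when batch $\nu$ begins. When that batch ends, a second new item starts on the normal route of the lane.

If batch 3 ends at time $t$, run $S_{k-1}$ again, delayed by $t+3$. The move of the second new item of each lane ends when this copy first needs the lane. Put $T_k=t+3+T_{k-1}$.

Each of the six new items moves only once. We may therefore define its mass as the amount transferred during that move, which is a positive integer. Properties (1)–(3) then hold by construction.

The number of moves is at least twice that of $S_{k-1}$, plus six. If the old items have total mass $M\ge12$, all new moves lie in an interval of length at most $3M+8$. The new total mass is therefore at most $M+6(3M+8)\le23M$. □

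Let $l\ge3$ and $k=\lfloor(l-3)/6\rfloor$. Take $S_k$, and add items of mass 1 resting at $B$ until there are $l$ items. Let $M$ be the total mass and put $t^*=T_k-3$.

For $0\le t\le t^*$ define $p(t)=(v,w(t))\in E$, where $Mv_i$ is the mass of item $i$ and $Mw_j(t)$ is the amount at site $j$. By (4.1), $p(t)$ is an affine function of $t$. We extend it to all real $t$.

Let $0=t_0<t_1<\dots<t_H$ be the nonnegative times at which moves begin, and put $t_{H+1}=t^*$. Then

$$H\ge9(2^k-1),\qquad t_H\le t^*-1. \tag{4.2}$$

Let $G_h$ consist of the pairs $(i,j)$ such that a positive amount of item $i$ is at site $j$ during $(t_h,t_{h+1})$. It is a spanning tree on $I\cup J$: the three moving items subdivide the tree of the current mode, and the other items are leaves. On this interval the flows of $p(t)$ are these amounts divided by $M$.

At time $t_h$ exactly one edge of $G_h$ has zero flow. This *entering edge* joins the item that starts moving to its destination. For $h<H$, exactly one edge has zero flow at time $t_{h+1}$. This *leaving edge* joins the item that finishes moving to its origin. At time $t^*$ all flows on $G_H$ are positive. Positive flows at the times $t_h$ are at least $1/M$.

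Let $K_h$ be $G_h$ without its entering edge. For $h\ge1$ it is also $G_{h-1}$ without its leaving edge. All sites hold positive amounts for $0<t\le t^*$, since the amounts at $C$ and $D$ increase and those at $A$ and $B$ decrease to positive values. So for $h\ge1$ the forest $K_h$ has full support and two components. At time 0 site $C$ is empty, and $K_0$ is a tree on all the other vertices.

We now define the polytopes. Put $d=l+2=\dim E$. Build $G_0$ by adding one leaf at a time, through trees

$$U_0\subset U_1\subset\dots\subset U_{d-1}=K_0\subset U_d=G_0,$$

where $U_0=\{(i_0,j_0)\}$. For $s\le d-2$ let $p_s$ have flow $1/(s+1)$ on every edge of $U_s$. Put $p_{d-1}=p(0)$ and $p_d=p(t^*)$.

The point $p_s$ gives positive weight to the newest vertex of $U_s$, so $p_0,\dots,p_s$ is an affine basis of $E(U_s)$. Write $p\in E$ as $p_0+\sum_{s=1}^d\zeta_s(p_s-p_{s-1})$, and define

$$Z(p)=\big(L(\zeta_1-1),\dots,L(\zeta_{d-1}-1),\ \zeta_d-1,\ 1\big)\in\mathbf R^{l+3},\qquad L=200\,dM. \tag{4.3}$$

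This map is affine and injective. Replacing its constant terms by multiples of $\sum v_i$ puts it in the form (2.1), with rational $q_i$ and $r_j$ of size polynomial in $l$. The minimizer of $f$ on $E(U_s)$ is $p_s$. Thus $U_0,\dots,U_{d-1}$ are corrals, and $p(t^*)$ is the optimal solution. All its weights are positive.

**Lemma 4.2:** *Each $K_h$ is a corral. If Step 1 adds the entering edge of $G_h$ to it, the cycle ends with $K_{h+1}$ when $h<H$, and with the optimal solution when $h=H$.*

(Proof) Let $\hat p_h$ minimize $f$ on $E(K_h)$. We first show that

$$\|\hat p_h-p(t_h)\|_1<\frac1{4M}. \tag{4.4}$$

Since $p(t_h)\in E(K_h)$, we have $f(\hat p_h)\le f(p(t_h))\le2$. So $|\zeta_s-1|\le1/L$ at $\hat p_h$ for all $s<d$. As $\|p_s-p_{s-1}\|_1\le4$, we can write $\hat p_h=p(t)+\Delta$ for some real $t$, with $\|\Delta\|_1\le4d/L$.

By (2.2), a change of the weights alters each flow on $G_h$ by at most the $\ell_1$-norm of that change. The flow on the entering edge vanishes at $\hat p_h$ and at $p(t_h)$, and along $p(\cdot)$ it grows at rate at least $1/M$. Hence $|t-t_h|/M\le\|\Delta\|_1$. By (4.1), $\|p(t)-p(t_h)\|_1=6|t-t_h|/M$. The left-hand side of (4.4) is therefore at most $28d/L$, which proves (4.4).

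It follows that all flows of $\hat p_h$ on $K_h$ are positive, so $K_h$ is a corral.

After the entering edge is added, Step 2 computes $p(t^*)$, since $E(G_h)=E$. For $h=H$ this point is accepted. For $h<H$, parametrize the segment from $\hat p_h$ to $p(t^*)$ as

$$p(t)+\frac{t^*-t}{t^*-t_h}\big(\hat p_h-p(t_h)\big)\qquad(t_h\le t\le t^*). \tag{4.5}$$

Consider the flows on $G_h$ for $t_h\le t\le t_{h+1}+1/4$.

The entering edge has positive flow at (4.5) for $t>t_h$. Any edge other than the entering and leaving ones has flow at least $1/M$ at $p(t_h)$ and at $p(t_{h+1})$, and this flow changes at rate at most $2/M$. It is thus at least $1/(2M)$ at $p(t)$, and positive at (4.5) by (4.4). The leaving edge has flow at most $-1/(4M)$ at $p(t_{h+1}+1/4)$, and so has negative flow at the corresponding point (4.5).

Step 3 is therefore executed and deletes exactly the leaving edge. The resulting corral $K_{h+1}$ is accepted in Step 2. □

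**Lemma 4.3:** *There is an initial vector $c$, of size polynomial in $l$, for which the algorithm can begin with $d$ executions of Step 1 (b), each with $\tau>0$, that produce $U_1,\dots,U_d$ in this order.*

(Proof) Put $z_s=Z(p_s)$. For $1\le u\le d$, put $g_u=q_i-q_{i_0}$ if the newest vertex of $U_u$ is the item $i$, and $g_u=r_{j_0}-r_j$ if it is the site $j$. Since $p_s$ minimizes $f$ over all weights on the vertices of $U_s$,

$$z_s^\top g_u=0\qquad(u\le s).$$

Hence $z_s^\top(z_{s+1}-z_s)$ equals $z_s^\top g_{s+1}$ times the positive weight of the newest vertex in $p_{s+1}$. As $\|z_{s+1}\|<\|z_s\|$, we get $z_s^\top g_{s+1}<0$.

For $0<\delta<1/2$ define

$$c_s=z_d-\sum_{h=s}^{d-1}\delta^{d-h}z_h\qquad(0\le s\le d). \tag{4.6}$$

Then $c_s^\top g_u=0$ for $u\le s$. For $u>s$, $c_s^\top g_u$ is a polynomial in $\delta$ whose lowest-order term is $-\delta^{d-u+1}z_{u-1}^\top g_u>0$. The polynomial $c_0^\top z_0$ has constant term 1. All these polynomials have rational coefficients of polynomial size, so some $\delta$ of polynomial size makes them all positive. Then $c_0$ and $(i_0,j_0)$ form a valid input.

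Suppose that $K=U_s$ and $c=c_s$, with $s<d$. By Lemma 2.1, $K$ is a pair corral, and it is not optimal. We have $c_s+\delta^{d-s}z_s=c_{s+1}$, and any larger step makes the inner product with $g_{s+1}$ negative. So Step 1 (b) takes $\tau=\delta^{d-s}$.

The points on the new hyperplanes are exactly the vertices of $U_{s+1}$. In the polytope containing the newest vertex, that vertex is the only possible choice. In the other polytope all points on the hyperplane are tied. So the new edge of $U_{s+1}$ may be chosen. If $s+1<d$, Step 2 accepts $U_{s+1}$. □

**Theorem 4.4:** *For every $l\ge3$ there are a simplex with $l$ vertices and a tetrahedron in $\mathbf R^{l+3}$, and an initial vector $c$, all rational and of size polynomial in $l$, with the following property. For a suitable resolution of ties, the dual algorithm makes $l+2$ rotations followed by a stall of length at least*

$$9\big(2^{\lfloor(l-3)/6\rfloor}-1\big).$$

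*Throughout the stall the hyperplanes are optimal and the support contains all points. The nearest points lie in the relative interiors.*

(Proof) By Lemma 4.3, the $d$th rotation gives the optimal normal $c_d=z_d$ and adds the entering edge of $G_0$ to $K_0$.

For $1\le h\le H$, apply Lemma 2.1 to $K_h$, with $p^*=p(t^*)$ and with $\varphi$ the flow on the entering edge of $G_h$. This flow increases along $p(\cdot)$ from zero at $t_h$, so $\varphi(p^*)>0$. Also $f(p^*)<f(\hat p_h)$, because $p^*$ is the unique minimizer on $E$ and does not lie in $E(K_h)$. Hence Step 1 (c) is executed at $K_h$ and may choose the entering edge.

By Lemma 4.2 the run passes through $K_1,\dots,K_H$ and then stops. The bound follows from (4.2). □

**Corollary 4.5:** *For each fixed $m\ge4$, the maximum length of a stall, over all dimensions, all inputs with $|Q|=l$ and $|R|=m$, and all resolutions of ties, is $2^{\Theta(l)}$.*

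(Proof) The upper bound is Proposition 2.2. For the lower bound, add the points $r_{j_0}-tz_d$ $(t=1,\dots,m-4)$ to the tetrahedron of Theorem 4.4. By (4.6) and $\delta<1/2$ we have $c_s^\top z_d>0$ for all $s$. So the new points never reach the supporting hyperplane, and they are not violating at the optimum. The run is unchanged. □

Both families become easy if Steps 2 and 3 work with the weights $v_i$ and $w_j$ instead of the flows, as an ordinary active-set method for (2.1) does. The minimizer over each support met in the rotations has positive weights, so that method stops after $4k$ and $l+2$ cycles, respectively. Theorem 3.3 shows that no rule for ties achieves this for corrals of differences. We have not determined whether stalls have polynomial length for $m=3$, or whether some rule for ties makes them polynomial for every fixed $m$.
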